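# Exact limits on the effect of prediction accuracy in metrical task systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributionally-robust competitive ratio (DRCR) evaluates an online algorithm that is told that the instance lies in a predicted set with probability at least $1-\delta$. Yoshinaga and Kawase proved that the optimal DRCR is concave and non-decreasing in $\delta$. We determine exactly how far this theorem can be strengthened for metrical task systems. The optimal DRCR satisfies one further inequality: it lies below an explicit envelope determined by its two endpoint values. Conversely, every concave non-decreasing function that starts at or above $1$ and satisfies this inequality is the optimal DRCR of some metrical task system. This gives a closed form for the largest possible critical accuracy, the accuracy up to which a prediction is worthless. If a certain prediction would improve the competitive ratio by a factor $\Gamma$, this value is $(2+o(1))/\ln\Gamma$. For hierarchical predictions, we show that the corresponding threshold is reached, asymptotically, when the expected logarithm of the improvement factor equals $2$.

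## 1 Introduction

An online algorithm that receives a prediction has to decide how much to rely on it. Let $\mathcal I$ be the instance set of a minimization problem, and let $\Theta\subseteq\mathcal I$ be the *consistent set*, which contains the instances that agree with the prediction. Write $\mathrm{ALG}(I)$ for the expected cost of a randomized algorithm $A$ and $\mathrm{OPT}(I)$ for the offline optimum. The usual measures [PSK18] are the *consistency* and the *robustness*,
$$c(A)=\sup_{I\in\Theta}\frac{\mathrm{ALG}(I)}{\mathrm{OPT}(I)},\qquad r(A)=\sup_{I\in\mathcal I}\frac{\mathrm{ALG}(I)}{\mathrm{OPT}(I)}.$$
Sun et al. introduced a measure that also uses the probability that the prediction is right.

**Definition 1 (DRCR [SHC+24]).** The DRCR of $A$ at accuracy $1-\delta$ is the supremum of $\mathbb E_{I\sim d}[\mathrm{ALG}(I)/\mathrm{OPT}(I)]$ over all distributions $d$ with $\Pr_{I\sim d}[I\in\Theta]\ge1-\delta$.

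Let $F(\delta)$ be the *optimal DRCR*, the infimum over all online algorithms.

**Theorem 1 ([SHC+24]; [YK26, Theorem 2]).** *The DRCR of $A$ equals $(1-\delta)c(A)+\delta r(A)$. The function $F$ is concave and non-decreasing.*

The endpoints of $F$ are familiar quantities. The value $\rho=F(1)$ is the competitive ratio of the problem, and $\alpha=F(0)$ is the best ratio when the prediction is certain. Theorem 1 places $F$ between the chord $(1-\delta)\alpha+\delta\rho$ and the constant $\rho$.

Yoshinaga and Kawase [YK26] observed that $F$ can reach $\rho$ at a positive accuracy. They computed this *critical accuracy* for ski rental and raised the question of treating other problems. Theorem 1 gives no upper bound on it. Even when $\alpha$ is far below $\rho$, concavity allows a prediction to be worthless at every accuracy short of $1$.

We ask what else is true of $F$ in metrical task systems (MTS) [BLS92], a class that contains ski rental, paging and the $k$-server problem. In an MTS, an algorithm can abandon one plan for another at a bounded cost. This creates new pairs $(c(A),r(A))$ from old ones, so the shape of $F$ cannot be prescribed freely.

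### 1.1 Our results

In Section 3, we characterize the functions that occur as the optimal DRCR of an MTS (Theorem 2). Exactly one condition has to be added to Theorem 1 and the trivial bound $\alpha\ge1$. For $0<\delta<1$, with $P=(1-\delta)\alpha$ and $Q=\delta\rho$, it reads
$$F(\delta)\le P+Q+2s^*\sqrt{PQ},\qquad\text{where}\quad s^*(\ln s^*-1)=\frac{P+Q}{2\sqrt{PQ}}.$$
The main work is the converse. For every function that meets the conditions, we construct one MTS and one consistent set that realize it at all accuracies simultaneously.

In Section 4, we deduce the largest critical accuracy $p^*(\Gamma)$ that is possible when $\rho/\alpha=\Gamma$ (Theorem 3). It decreases only logarithmically:

| $\Gamma$ | $2$ | $10$ | $100$ | $10^6$ | $\to\infty$ |
|---|---|---|---|---|---|
| $p^*(\Gamma)$ | $0.998$ | $0.866$ | $0.576$ | $0.183$ | $(2+o(1))/\ln\Gamma$ |

For example, a prediction that would improve the ratio tenfold if it were certain can be worthless at accuracy $86\%$. At accuracy $87\%$, it helps in every MTS.

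We then treat the hierarchical predictions of [YK26] (Theorem 4). Here the relevant quantity is the expected logarithm of the improvement factor. Its threshold tends to $2$ as the factors grow, uniformly in the number of predictions.

### 1.2 Related work

Sun et al. [SHC+24] optimize the DRCR for ski rental and online search. Yoshinaga and Kawase [YK26] prove the structural results quoted here and compute critical accuracies for ski rental by linear programming. We know of no earlier converse to Theorem 1 for MTS.

Our upper bounds combine online algorithms, which is a well-established method [FRR90, BB00, ACE+20]. For MTS, Christianson, Shen and Wierman [CSW23] showed that staying within a factor $1+\varepsilon$ of given advice costs a factor $2^{\Theta(1/\varepsilon)}$ in robustness. Ali [Ali26] studies asymmetric combination and the constant in this exponent. The bounds of [CSW23] already suggest the order $1/\ln\Gamma$ for the critical accuracy.

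The combination rule in Lemma 2 adapts randomized search on a line [BN70, KRT96]. Angelopoulos, Lidbetter and Panagiotou [ALP24] determined the Pareto frontier of that search problem with a predicted direction, using a biased strategy. We claim no novelty for the idea behind Lemma 2 or for the exponential trade-off.

Our contribution is the exact converse, which does not follow from these results. A lower bound on combining two given algorithms does not show that they are optimal on $\Theta$ and on $\mathcal I$. Lower bounds for search do not transfer directly either. A searcher learns only by walking, whereas an MTS algorithm sees every task, and it can always fall back on a ratio of $\rho$.

Our examples are metrical service systems on a star, in the spirit of [CL91, FFK+98]. The device of hiding the offline solution among randomly eliminated states goes back to [BLS92].

## 2 Preliminaries

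**Definition 2 (Metrical task system).** An MTS consists of a metric space of states, an initial state $o$, and a set $\mathcal I$ of finite task sequences with $0<\mathrm{OPT}(I)<\infty$. A task assigns a service cost in $[0,\infty]$ to each state. After seeing a task, the algorithm moves to a state and pays the distance moved plus the service cost there.

Algorithms are randomized, and instances do not depend on their coins. As in [YK26], ratios have no additive constant. We assume throughout that $\rho<\infty$ and that consistent sets are nonempty. Our upper bounds hold for any $\mathcal I$. In our constructions, $\mathcal I$ consists of *all* nonempty sequences over a fixed set of tasks. We use $0\cdot\infty=0$, $z^+=\max\{z,0\}$ and $\ln^+z=(\ln z)^+$.

A *hierarchical profile* consists of sets $\Theta_1\subseteq\dots\subseteq\Theta_n$ and numbers $1=\delta_0\ge\delta_1\ge\dots\ge\delta_n\ge0$. It guarantees that $\Pr[I\in\Theta_i]\ge1-\delta_i$ for every $i$. Put $p_i=\delta_{i-1}-\delta_i$, and let $c_i(A)$ be the consistency on $\Theta_i$. By [YK26, Theorem 3], the DRCR of $A$ under this profile is
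$$\sum_{i=1}^n p_i\,c_i(A)+\delta_n\,r(A).\tag{1}$$

An algorithm *follows* a simulated algorithm at time $t$ if it serves task $t$ in the same state. We use the following standard estimate.

**Lemma 1.** *Let $z_j(t)$ be the expected cost of algorithm $A_j$ on the first $t$ tasks of an instance of length $T$. For a fixed schedule $j(1),\dots,j(T)$, following $A_{j(t)}$ at each time $t$ has expected cost at most*
$$z_{j(T)}(T)+2\sum_{t<T:\ j(t+1)\ne j(t)}z_{j(t)}(t).$$

*Proof.* By the triangle inequality, we may route every change of algorithm through $o$. Consider a maximal period of following $A_j$ that ends at time $t$. Joining $A_j$ from $o$ and following it until time $t$ costs at most what $A_j$ has paid by then. The return to $o$ costs at most the same amount, and the last period needs no return. ∎

The numbers $z_j(t)$ are determined by the first $t$ tasks, so an online schedule may depend on them.

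## 3 Structure of the optimal DRCR

In this section, we define the envelope, prove that it bounds the optimal DRCR, and construct systems that realize every function it allows.

For $0<u<w$, put
$$a(u,w)=1+\frac{2(1+1/u)}{\ln(w/u)},\qquad b(u,w)=1+\frac{2(1+w)}{\ln(w/u)}.$$
For $P,Q\ge0$ and $1\le\alpha\le\rho$, define
$$\Psi(P,Q)=\inf_{0<u<w}\{P\,a(u,w)+Q\,b(u,w)\},\qquad \Phi_{\alpha,\rho}(\delta)=\min\{\rho,\ \Psi((1-\delta)\alpha,\delta\rho)\}.$$

Clearly $\Psi(P,0)=P$ and $\Psi(0,Q)=Q$. For $P,Q>0$, let $\theta=\sqrt{P/Q}$. If $w/u=s^2$ is fixed, the best choice is $u=\theta/s$ and $w=\theta s$, with value $P+Q+(P+Q+2s\sqrt{PQ})/\ln s$. Minimizing over $s>1$ gives
$$\Psi(P,Q)=P+Q+2s^*\sqrt{PQ},\qquad s^*(\ln s^*-1)=\tfrac12(\theta+1/\theta).\tag{2}$$
The function $s(\ln s-1)$ is negative on $(0,e)$ and increasing on $[1,\infty)$. Hence $s^*$ is unique, and for every $s>0$,
$$s\le s^*\iff \ln s\le1+\frac{\theta+1/\theta}{2s}.\tag{3}$$
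The same equivalence holds with strict inequalities.

Call $f\colon[0,1]\to\mathbb R$ *admissible* if it is concave and non-decreasing, $f(0)\ge1$, and $f\le\Phi_{f(0),f(1)}$.

The envelope $\Phi_{\alpha,\rho}$ is itself admissible. It is an infimum of affine functions, it equals $\alpha$ at $0$, and it takes its maximum $\rho$ at $1$. It is also upper semicontinuous, so every admissible function is continuous at $0$. Concavity and monotonicity give continuity on $(0,1]$.

**Theorem 2.** *A function $f\colon[0,1]\to\mathbb R$ is the optimal DRCR of some MTS with some consistent set if and only if it is admissible.*

In particular, for given $\alpha$, $\rho$ and $\delta$, the possible values of $F(\delta)$ form exactly the interval from $(1-\delta)\alpha+\delta\rho$ to $\Phi_{\alpha,\rho}(\delta)$.

### 3.1 The upper envelope

**Lemma 2.** *Let $A$ and $R$ be algorithms with $r(R)<\infty$, and let $0<u<w$. Put $\kappa=\ln(w/u)$ and $\pi(z)=\min\{1,\ln^+(w/z)/\kappa\}$. There is an algorithm $C$ such that, on every instance where $A$ and $R$ have expected costs $x$ and $y$, the expected cost of $C$ is at most*
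$$\min\{a(u,w)\,x,\ \ (b(u,w)-\pi(x/y))\,y\}.$$

*Proof.* Draw $Z\in[u,w]$ with $\ln Z$ uniform, so that $\pi(z)=\Pr[Z>z]$. Let $x_t$ and $y_t$ be the expected costs of $A$ and $R$ up to time $t$. Algorithm $C$ follows $A$ if $x_t<Zy_t$, and follows $R$ otherwise. We apply Lemma 1 for each value of $Z$ and ignore charges equal to zero. We repeatedly use $z\ln^+(z'/z)\le(z'-z)^+$.

A switch from $R$ to $A$ after time $t$ is charged $2y_t$. It requires $\max\{u,x_t/y_{t+1}\}\le Z\le x_t/y_t$. Since $x_t\le x$, the expected total of these charges is at most
$$\frac2\kappa\sum_t y_t\ln^+\frac{\min\{y_{t+1},x/u\}}{y_t}\le\frac2\kappa\sum_t\bigl(\min\{y_{t+1},x/u\}-y_t\bigr)^+\le\frac2\kappa\min\{y,x/u\}.$$
A switch from $A$ to $R$ is charged $2x_t$ and requires $x_t/y_t\le Z\le\min\{w,x_{t+1}/y_t\}$. In the same way, these charges total at most $(2/\kappa)\min\{x,wy\}$. Writing $\pi=\pi(x/y)$, the expected cost of $C$ is therefore at most
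$$\pi x+(1-\pi)y+\frac2\kappa\min\{y,x/u\}+\frac2\kappa\min\{x,wy\}.$$

We have $\pi x\le(wy-x)^+/\kappa$. So the first and last terms sum to at most $2wy/\kappa$, and the total is at most $(b-\pi)y$.

Similarly, $1-\pi\le\ln^+(x/(uy))/\kappa$ gives $(1-\pi)y\le(x/u-y)^+/\kappa$. So the two middle terms sum to at most $2x/(u\kappa)$, and the total is at most $ax$. ∎

*Proof of necessity in Theorem 2.* Choose $A$ with $c(A)\le\alpha+\varepsilon$ and $R$ with $r(R)\le\rho+\varepsilon$. Lemma 2 gives $c(C)\le a(u,w)(\alpha+\varepsilon)$ and $r(C)\le b(u,w)(\rho+\varepsilon)$. Letting $\varepsilon\to0$ and optimizing over $u,w$ gives $F(\delta)\le\Psi((1-\delta)\alpha,\delta\rho)$. The other conditions follow from Theorem 1 and $\mathrm{ALG}\ge\mathrm{OPT}$. ∎

### 3.2 Star systems

Let $J$ be a nonempty countable set, and let $r_j\in[1,\infty]$ for $j\in J$, with at least one $r_j$ finite. The state space of the *star system* consists of half-lines glued at $o$. There is one *visible* ray for each $j\in J$ and one *hidden* ray for each nonnegative integer. The *depth* of a state is its distance from $o$.

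A pair $(h,\ell)$, where $h>0$ and $\ell\in\mathbb R^J$, is *permitted* if
$$h\le\ell_j\le r_jh\quad\text{for all }j\in J.$$
A task is given by a permitted pair and a nonempty set $H$ of hidden rays. Its service cost is zero at depth at least $\ell_j$ on each visible ray $j$, and at depth at least $h$ on each ray of $H$. It is infinite elsewhere. Every nonempty sequence of tasks is an instance.

Let $h(I)$ and $\ell_j(I)$ be the largest values of $h$ and $\ell_j$ in the instance $I$. For a vector $\mathbf c=(c_j)_{j\in J}$ with $1\le c_j\le r_j$, define the consistent set
$$\Theta(\mathbf c)=\{I:\ \ell_j(I)\le c_j\,h(I)\text{ for all }j\in J\}.$$
We have $\mathrm{OPT}(I)\ge h(I)$. The algorithm $A_j$ that advances along ray $j$ only as far as needed pays $\ell_j(I)$. Thus
$$c(A_j)\le c_j,\qquad r(A_j)\le r_j.\tag{4}$$
The next proposition shows that no algorithm improves on these guarantees, except as the envelope requires.

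**Proposition 1.** *Let $1\le\alpha\le\rho$, and suppose that $\alpha\le c_j\le r_j$ and $\rho\le r_j$ for all $j$. For $0<\delta<1$, the optimal DRCR of the star system with consistent set $\Theta(\mathbf c)$ satisfies*
$$F(\delta)\ge\min\Bigl\{\Psi((1-\delta)\alpha,\delta\rho),\ \inf_{j\in J}\bigl((1-\delta)c_j+\delta r_j\bigr)\Bigr\}.$$

We first remove the hidden rays from the analysis. A *script* is a finite sequence $(h_t,\ell_t)_{t=0}^T$ of permitted pairs that is non-decreasing in every coordinate. A *ray strategy* chooses $j_t\in J$ after seeing pairs $0,\dots,t$. Its cost is
$$\ell_{T,j_T}+2\sum_{t<T:\ j_{t+1}\ne j_t}\ell_{t,j_t}.\tag{5}$$

**Lemma 3.** *Consider a random script with countably many values and $\mathbb E\sum_{t\le T}\sup_j\ell_{t,j}<\infty$. Suppose that every deterministic ray strategy has expected cost at least $V$. Let $\mathcal G$ be a set of scripts on which $\ell_{T,j}\le c_jh_T$ for all $j$. Then every algorithm $A$ with $r(A)<\infty$ satisfies*
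$$c(A)\,\mathbb E[h_T\mathbf 1_{\mathcal G}]+r(A)\,\mathbb E[h_T\mathbf 1_{\mathcal G^c}]\ge V.$$

The proof, given in Appendix A.1, repeats each pair many times while randomly halving $H$. The offline solution uses a ray that survives and pays $h_T$. An online algorithm cannot afford to remain on the hidden rays.

### 3.3 A random walk

Our scripts are driven by two growing lengths. One of them grows at a time, and the roles reverse at a rate that makes switching rays unprofitable.

Fix $\theta>0$ and $0<s<s^*$, with $s^*$ as in (2). Put $u=\theta/s$ and $w=\theta s$. We allow $s\le1$, in which case $u\ge w$. By (3), we have $\ln s<1+(u+1/w)/2$. Since $K(s^{1/K}-1)\to\ln s$, we can fix a positive integer $K$ such that $\lambda=s^{1/K}$ satisfies
$$\eta:=1+\tfrac12(u+1/w)-K(\lambda-1)>0.$$

The walk has states $(x_t,y_t,\sigma_t)$ with $\sigma_t\in\{+,-\}$. Write $S_t=x_t+y_t$. Initially $(x_0,y_0)=(\theta,1)$ and $\Pr[\sigma_0=+]=1/(1+\theta)$. At time $t$, the walk proceeds as follows.

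1. If $\sigma_t=+$ and $x_t\ge wy_t$, or if $\sigma_t=-$ and $x_t\le uy_t$, it stops. Call this time $\tau$.
2. Otherwise, it multiplies $x_t$ by $\lambda$ if $\sigma_t=+$, and multiplies $y_t$ by $\lambda$ if $\sigma_t=-$. The other length is unchanged.
3. It sets $\sigma_{t+1}=\sigma_t$ with probability $S_t/S_{t+1}$, and reverses the sign otherwise.

Let $\mathcal F_t$ be the history up to and including $\sigma_t$. Define $M_t=x_t$ if $\sigma_t=+$, and $M_t=-y_t$ if $\sigma_t=-$.

**Lemma 4.** *The process $M_{t\wedge\tau}$ is a martingale of mean zero. Moreover, $\tau<\infty$ almost surely and $\mathbb E\sum_{t\le\tau}S_t<\infty$.*

*Proof.* The initial law gives $\mathbb EM_0=0$. If $s\le1$, then $\tau=0$ and we are done. Assume $s>1$.

For $t<\tau$, the two possible values of $M_{t+1}$ differ by $S_{t+1}$. Hence $\mathbb E[M_{t+1}\mid\mathcal F_t]$ equals $-y_t+S_t=x_t$ if $\sigma_t=+$, and equals $x_t-S_t=-y_t$ if $\sigma_t=-$. This proves the first claim.

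For $t\le\tau$, the stopping rule ensures that $x_t/y_t=\theta\lambda^{i_t}$ for an integer $i_t\in[-K,K]$. In particular, $u\le x_t/y_t\le w$. Put
$$\xi_t=(\lambda-1)i_t,\qquad \gamma=\tfrac12(u-1/w),\qquad G_t=S_t+(\gamma-\xi_t)M_t.$$
For $t<\tau$, both $S_{t+1}$ and $\xi_{t+1}$ are determined by $\mathcal F_t$, and $S_{t+1}-S_t=(\xi_{t+1}-\xi_t)M_t$ for either sign. Therefore
$$\mathbb E[G_{t+1}\mid\mathcal F_t]=S_{t+1}+(\gamma-\xi_{t+1})M_t=G_t.$$
This second martingale is positive, because
$$\begin{aligned}
\sigma_t=+:&\quad G_t/x_t\ge1+1/w+\gamma-K(\lambda-1)=\eta,\\
\sigma_t=-:&\quad G_t/y_t\ge1+u-\gamma-K(\lambda-1)=\eta.
\end{aligned}$$
Since $x_t/y_t\in[u,w]$, there is a constant $\eta'>0$ with $G_t\ge\eta'S_t$. Thus $\mathbb ES_{t\wedge\tau}\le\mathbb EG_0/\eta'$ for all $t$. By monotone convergence, $\lim_tS_{t\wedge\tau}$ is integrable.

Each step multiplies $S_t$ by at least a fixed factor greater than $1$. Hence $\tau<\infty$ almost surely, and $\sum_{t\le\tau}S_t$ is at most a constant times $S_\tau$. ∎

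This lemma is the only place where the lower bound uses $s<s^*$. The condition that makes $G_t$ positive coincides with the optimality condition (2) of the upper bound, which is why the two bounds meet.

### 3.4 Realizing every admissible function

*Proof of Proposition 1.* Put $P=(1-\delta)\alpha$, $Q=\delta\rho$ and $\theta=\sqrt{P/Q}$. Let $v_0\ge P+Q$ denote the claimed bound. Fix an algorithm $A$. Since $\delta>0$, we may assume $r(A)<\infty$.

Apply Lemma 3 to the one-pair scripts with $h=1$ and $\ell\equiv\alpha$ or $\ell\equiv\rho$. This gives $c(A)\ge\alpha$ and $r(A)\ge\rho$, which settles the case $v_0=P+Q$.

Otherwise, fix $v\in(P+Q,v_0)$ and define $g$ and $s$ by $g=v-P-Q=2s\sqrt{PQ}$. By (2), we have $0<s<s^*$. Take the walk of Section 3.3 with these $\theta$ and $s$, and note that
$$g/2=P/u=Qw.\tag{6}$$

*Step 1: a parameter for each ray.* The numbers $(1-\delta)(c_j-\alpha)$ and $\delta(r_j-\rho)$ are nonnegative, and their sum is at least $g$. So there is $m_j\in[0,1]$ such that the first is at least $(1-m_j)g$ and the second is at least $m_jg$. By (6), this means
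$$\alpha\bigl(1+2(1-m_j)/u\bigr)\le c_j,\qquad \rho\,(1+2m_jw)\le r_j.\tag{7}$$

*Step 2: the script.* For $t\le\tau$, put $X_t=\max\{x_t,uy_t\}$ and $Y_t=\max\{y_t,x_t/w\}$. Define two pairs by
$$\begin{aligned}
h^-_t&=X_t/\alpha,&\quad \ell^-_{t,j}&=\bigl(1+2(1-m_j)/u\bigr)X_t,\\
h^+_t&=Y_t/\rho,&\quad \ell^+_{t,j}&=(1+2m_jw)\,Y_t.
\end{aligned}$$
Both pairs are non-decreasing in $t$. Both are permitted, by (7) and $c_j\le r_j$. Their coordinatewise minimum is therefore also permitted and non-decreasing.

The script uses this minimum at times $t=0,\dots,\tau$. It ends at time $T=\tau+1$ with the pair $(h_\tau^{\sigma_\tau},\ell_\tau^{\sigma_\tau})$. By (7), the condition $\ell_{T,j}\le c_jh_T$ holds for all $j$ whenever $\sigma_\tau=-$.

Since $\ell^-_{t,j}\ge x_t+2(1-m_j)y_t$ and $\ell^+_{t,j}\ge y_t+2m_jx_t$, we have
$$\ell_{t,j}\ge\max\{m_jx_t,\ (1-m_j)y_t\}\qquad(t\le\tau).\tag{8}$$
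The stopping rule gives $Y_\tau=x_\tau/w$ if $\sigma_\tau=+$, and $X_\tau=uy_\tau$ if $\sigma_\tau=-$. Hence
$$\ell_{T,j}=B+2m_jM_\tau,\qquad\text{where}\quad B=\begin{cases}x_\tau/w&\text{if }\sigma_\tau=+,\\(u+2)\,y_\tau&\text{if }\sigma_\tau=-.\end{cases}\tag{9}$$
All lengths at time $t$ are at most a constant times $S_{t\wedge\tau}$. So Lemma 4 gives the integrability required in Lemma 3.

*Step 3: every ray strategy pays at least $\mathbb EB$.* Fix a deterministic ray strategy and put $\mu_t=m_{j_t}$. The pairs up to time $t$ are determined by $\sigma_0,\dots,\sigma_{t-1}$, and hence so is $\mu_t$. Summation by parts gives
$$\mu_{\tau+1}M_\tau=\Bigl[\mu_0M_0+\sum_{t=1}^{\tau}\mu_t(M_t-M_{t-1})\Bigr]+\sum_{t=0}^{\tau}(\mu_{t+1}-\mu_t)M_t.$$
The bracket is a martingale transform whose partial sums are dominated by $2\sum_{t\le\tau}S_t$. By Lemma 4, it has mean zero.

A term of the last sum vanishes unless $j_{t+1}\ne j_t$. It is at least $-\mu_tx_t$ if $\sigma_t=+$, and at least $-(1-\mu_t)y_t$ if $\sigma_t=-$. By (8), it is at least $-\ell_{t,j_t}$ in both cases. After substituting (9) into (5), the switching charges therefore cover the last sum. The expected cost is at least $\mathbb EB$.

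*Step 4: evaluation.* Lemma 4 and dominated convergence give $\mathbb EM_\tau=0$. So we can define
$$\nu=\mathbb E[x_\tau\mathbf 1_{\sigma_\tau=+}]=\mathbb E[y_\tau\mathbf 1_{\sigma_\tau=-}]\in(0,\infty).$$
Then
$$\mathbb EB=(u+1/w+2)\nu,\qquad \mathbb E[h_T\mathbf 1_{\sigma_\tau=-}]=\frac{u\nu}{\alpha},\qquad \mathbb E[h_T\mathbf 1_{\sigma_\tau=+}]=\frac{\nu}{w\rho}.$$
Apply Lemma 3 with $\mathcal G$ the set of scripts that can arise with $\sigma_\tau=-$. Using $c(A)\le r(A)$ and dividing by $\nu$, we obtain
$$\frac u\alpha\,c(A)+\frac1{w\rho}\,r(A)\ge u+\frac1w+2.$$
Multiplying by $g/2$ and using (6) gives $(1-\delta)c(A)+\delta r(A)\ge P+Q+g=v$. Finally, let $v\uparrow v_0$. ∎

*Proof of sufficiency in Theorem 2.* Let $f$ be admissible, with $\alpha=f(0)$ and $\rho=f(1)$. Take $J=\mathbb Q\cap(0,1)$. For $j\in J$, let $\delta\mapsto(1-\delta)c_j+\delta r_j$ be a supporting line of $f$ at $j$. It lies above $f$, so $c_j\ge\alpha$ and $r_j\ge\rho$. Its slope is nonnegative, so $c_j\le r_j$.

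Let $F$ be the optimal DRCR of the resulting star system with consistent set $\Theta(\mathbf c)$. By (4), $F\le f$ on $J$. By Proposition 1 and admissibility, $F\ge f$ on $(0,1)$. By Section 3.1, $F$ is admissible, so both functions are continuous on $[0,1]$. Hence $F=f$. ∎

## 4 Application: Critical accuracy

In this section, we determine how accurate a prediction must be before it is guaranteed to help.

### 4.1 A single prediction

The *critical accuracy* is the largest $p\in[0,1]$ with $F(1-p)=\rho$. In the notation of [YK26], it is $1-\delta^*$. Let $W$ be the Lambert function, the inverse of $z\mapsto ze^z$ on $[0,\infty)$. For $\Gamma>1$, define $p^*(\Gamma)$ by
$$\frac1{p^*(\Gamma)}=1+\frac k\Gamma\,W\bigl(k\,e^{-2-1/k}\bigr),\qquad k=\frac{\Gamma-1}2.\tag{10}$$

**Theorem 3.** *Let $1\le\alpha<\rho$ and $\Gamma=\rho/\alpha$. Over all MTS and consistent sets with $F(0)=\alpha$ and $F(1)=\rho$, the critical accuracy takes exactly the values in $[0,p^*(\Gamma)]$.*

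*Proof.* Let $0<p<1$, $P=p\alpha$, $Q=(1-p)\rho$ and $\theta=\sqrt{P/Q}$. Then $\rho-P-Q=2kP$. By (2), we have $\Phi_{\alpha,\rho}(1-p)=\rho$ if and only if $s^*\ge k\theta$. Put
$$\zeta=\frac1{k\theta^2}=\frac{\Gamma(1-p)}{kp}.$$
By (3), the condition is equivalent to $\ln(k/\zeta)\le2+1/k+\zeta$. This says that $\zeta e^\zeta\ge ke^{-2-1/k}$, that is, $p\le p^*(\Gamma)$. Since $F\le\Phi_{\alpha,\rho}$, no critical accuracy exceeds $p^*(\Gamma)$.

Conversely, let $0\le p\le p^*(\Gamma)$. Let $f$ rise linearly from $\alpha$ at $0$ to $\rho$ at $1-p$, and then remain constant. Concavity of $\Phi_{\alpha,\rho}$ gives $f\le\Phi_{\alpha,\rho}$. By Theorem 2, $f$ is an optimal DRCR, and its critical accuracy is $p$. ∎

Since $W(z)=\ln z-\ln\ln z+o(1)$ as $z\to\infty$, formula (10) gives
$$p^*(\Gamma)=\frac{2}{\ln\Gamma-\ln\ln\Gamma-\ln2+o(1)}\qquad(\Gamma\to\infty).$$

### 4.2 Hierarchical predictions

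For a hierarchical profile, let $\alpha_i=\inf_Ac_i(A)$ be the best ratio on $\Theta_i$. Put
$$L_i=\ln(\rho/\alpha_i),\qquad \Lambda=\sum_{i=1}^np_iL_i.$$
Then $L_1\ge\dots\ge L_n$, and $\Lambda$ is the expected logarithm of the improvement factor when level $i$ has probability $p_i$. Call the profile *useful* if its optimal DRCR is less than $\rho$.

**Theorem 4.** *Let $1\le\alpha_1\le\dots\le\alpha_n<\rho$ with $L_n\ge5/2$.*

*(a) There are an MTS and nested sets with these parameters for which no profile with $\Lambda\le2$ is useful.*

*(b) For every MTS and all nested sets with these parameters, the profile is useful whenever*
$$\Lambda\cdot(L_n-3\ln L_n-5)>2(L_n+1).$$

The worst-case threshold for $\Lambda$ is therefore $2+O(\ln L_n/L_n)$ as $L_n\to\infty$, with a constant independent of $n$. We prove (a) here and defer (b) to Appendix A.2.

*Proof of (a).* Take the star system with two visible rays and $(r_1,r_2)=(\infty,\rho)$. The sets $\Theta_i=\Theta((\alpha_i,\rho))$ are nested. By Proposition 1 and continuity, the optimal DRCR for $\Theta_i$ alone is at least $\Phi_{\alpha_i,\rho}$ on $[0,1]$. Together with (4), this shows that the competitive ratio is $\rho$ and that the best ratio on $\Theta_i$ is $\alpha_i$.

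Put $q_i=p^*(\rho/\alpha_i)$. By the proof of Theorem 3, every algorithm satisfies
$$q_i\,c_i(A)+(1-q_i)\,r(A)\ge\rho\quad(1\le i\le n),\qquad r(A)\ge\rho.\tag{11}$$
For $\Gamma=e^{L}$ with $L\ge5/2$, we have $ke^{-2-1/k}\le e^{L-2}/2\le(L-2)e^{L-2}$. So (10) gives $1/q_i\le1+(L_i-2)/2=L_i/2$. Hence $\Lambda\le2$ implies $\sum_ip_i/q_i\le1$.

Add the inequalities (11) with weights $p_i/q_i$ and $1-\sum_ip_i/q_i$. The result says that the DRCR (1) is at least $\rho$. ∎

It follows that usefulness cannot be decided by examining the predictions one at a time. In the system of (a), take $L_i=2^{n-i}L$ and $p_i=(2+1/n)/(nL_i)$ with $L$ large. Then $\Lambda=2+1/n$, so the profile is useful by (b). Deleting prediction $i$ moves its mass to level $i+1$, or discards it if $i=n$. This lowers $\Lambda$ to at most $(2+1/n)(1-1/(2n))<2$. Thus the $n$ predictions help together, although any $n-1$ of them are worthless.

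## 5 Conclusion

For metrical task systems with a single prediction, the concavity theorem of [YK26] can be strengthened by the envelope $\Phi_{\alpha,\rho}$ and by nothing else. This determines the possible critical accuracies exactly.

Our examples have infinitely many states and are designed to be extremal. Particular problems, such as ski rental, can have smaller critical accuracies. For hierarchical predictions, we have located the usefulness threshold only to first order. Describing all functions of $(\delta_1,\dots,\delta_n)$ that can occur remains open.

## References

- [ACE+20] A. Antoniadis, C. Coester, M. Eliáš, A. Polak, B. Simon. Online metric algorithms with untrusted predictions. ICML 2020.
- [Ali26] Z. Ali. The price of near-perfect consistency in online metric matching with predictions. arXiv:2608.08653, 2026.
- [ALP24] S. Angelopoulos, T. Lidbetter, K. Panagiotou. Search games with predictions. arXiv:2401.01149, 2024.
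- [BB00] A. Blum, C. Burch. On-line learning and the metrical task system problem. *Machine Learning* 39, 2000.
- [BLS92] A. Borodin, N. Linial, M. Saks. An optimal on-line algorithm for metrical task system. *J. ACM* 39, 1992.
- [BN70] A. Beck, D. J. Newman. Yet more on the linear search problem. *Israel J. Math.* 8, 1970.
- [CL91] M. Chrobak, L. Larmore. The server problem and on-line games. DIMACS Workshop on On-Line Algorithms, 1991.
- [CSW23] N. Christianson, J. Shen, A. Wierman. Optimal robustness-consistency tradeoffs for learning-augmented metrical task systems. AISTATS 2023.
- [FFK+98] A. Fiat, D. Foster, H. Karloff, Y. Rabani, Y. Ravid, S. Vishwanathan. Competitive algorithms for layered graph traversal. *SIAM J. Comput.* 28, 1998.
- [FRR90] A. Fiat, Y. Rabani, Y. Ravid. Competitive $k$-server algorithms. FOCS 1990.
- [KRT96] M.-Y. Kao, J. Reif, S. Tate. Searching in an unknown environment: an optimal randomized algorithm for the cow-path problem. *Inform. and Comput.* 131, 1996.
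- [PSK18] M. Purohit, Z. Svitkina, R. Kumar. Improving online algorithms via ML predictions. NeurIPS 2018.
- [SHC+24] B. Sun, J. Huang, N. Christianson, M. Hajiesmaili, A. Wierman, R. Boutaba. Online algorithms with uncertainty-quantified predictions. ICML 2024.
- [YK26] T. Yoshinaga, Y. Kawase. Analyzing the effect of prediction accuracy on the distributionally-robust competitive ratio. arXiv:2601.06813, 2026.

## A Deferred proofs

### A.1 Proof of Lemma 3

Fix $\varepsilon>0$ and put $N_t=\lceil2^{t+1}(r(A)+2)/\varepsilon\rceil$. We turn a script into a random instance by replacing pair $t$ with a *block* of $N_t+1$ tasks that all use this pair. Let $\omega_1,\omega_2,\dots$ be fair bits, independent of each other and of the script. In the $q$-th task of the whole instance, $H$ consists of the integers whose $q$ lowest binary digits are $\omega_1,\dots,\omega_q$.

These sets are nested and nonempty. Hence the prefix that ends with block $t$ has optimum exactly $h_t$. For a script in $\mathcal G$, the instance lies in $\Theta(\mathbf c)$. So the expected cost of $A$ is at most the left side of the claimed inequality.

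Fix the script. Since $r(A)<\infty$, almost surely $A$ serves every task at zero service cost. Call a block *hidden* if $A$ serves all its tasks on hidden rays. We show that hidden blocks are unlikely.

Let $E_q$ be the event that $A$ serves the first $q$ tasks of block $t$ on hidden rays. For $q\le N_t$, given $E_q$, the next task excludes the occupied ray with probability $1/2$. If it does and $E_{q+1}$ holds, then $A$ pays at least $2h_t$. The prefix that ends with block $t$ is itself an instance, so
$$r(A)\,h_t\ge2h_t\sum_{q=1}^{N_t}\Bigl(\tfrac12\Pr[E_q]-\bigl(\Pr[E_q]-\Pr[E_{q+1}]\bigr)\Bigr)\ge h_t\bigl(N_t\Pr[E_{N_t+1}]-2\bigr).$$
Thus block $t$ is hidden with probability at most $\varepsilon2^{-t-1}$. For every script, the probability that some block is hidden is at most $\varepsilon$.

Now define a randomized ray strategy. On seeing pair $t$, it draws the required bits and simulates $A$ on block $t$. It lets $j_t$ be the first visible ray on which $A$ serves a task of that block, or a fixed default ray if the block is hidden. This strategy is a mixture of deterministic ones, so its expected cost is at least $V$.

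If no block is hidden, $A$ visits the rays $j_0,\dots,j_T$ in order, reaching depth at least $\ell_{t,j_t}$ in block $t$. Every change of ray passes through $o$, so $A$ pays at least (5). In all cases, (5) is at most $D=2\sum_{t\le T}\sup_j\ell_{t,j}$. Hence the expected cost of $A$ is at least $V-\varepsilon\,\mathbb ED$. Letting $\varepsilon\to0$ completes the proof. ∎

### A.2 Proof of Theorem 4(b)

We first merge algorithms for the individual levels by a standard doubling argument. We then combine the result with a robust algorithm.

*Merging the levels.* For each integer $j$ of the form $\lfloor L_i\rfloor$, consider the largest index $i$ with $\lfloor L_i\rfloor=j$. Since $\alpha_i\le\rho e^{-j}$, there is an algorithm $A_j$ with ratio at most $2\rho e^{-j}$ on $\Theta_i$. By nestedness, the same bound holds on every $\Theta_{i'}$ with $\lfloor L_{i'}\rfloor=j$.

Let $z_j(t)$ be the expected cost of $A_j$ up to time $t$, and put
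$$d_j(t)=\bigl\lceil\log_2\bigl(j(j+1)z_j(t)\bigr)\bigr\rceil\in\mathbb Z\cup\{\pm\infty\}.$$
At time $t$, let $A$ follow the algorithm $A_j$ whose pair $(d_j(t),j)$ is lexicographically smallest. This smallest pair never decreases, so each pair is abandoned at most once. Let $d^*=\min_jd_j(T)$, where $T$ is the length of the instance. By Lemma 1, the expected cost of $A$ is at most
$$\sum_{d\le d^*}\sum_{j\ge1}\frac{2\cdot2^d}{j(j+1)}=4\cdot2^{d^*}\le8\min_j\,j(j+1)z_j(T).$$
Taking $j=\lfloor L_i\rfloor$ gives
$$c_i(A)\le16\,j(j+1)\,\rho e^{-j}\le32e\,L_i^2\alpha_i\le\beta_i,\qquad\text{where }\beta_i=e^5L_i^2\alpha_i.$$

*Adding robustness.* Put $w=1/L_n$, and fix $u>0$ smaller than $w$ and every $\beta_i/\rho$. For $\rho'>\rho$, choose $R$ with $r(R)\le\rho'$. Let $C$, $\kappa$ and $\pi$ be as in Lemma 2, and write $b=b(u,w)$.

The bound $(b-\pi(x/y))y$ is non-decreasing in $x$. It is also non-decreasing in $y$, because it is continuous and its piecewise derivative is at least $b-1-1/\kappa>0$. Therefore
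$$c_i(C)\le\rho'\bigl(b-\pi(\beta_i/\rho')\bigr)\le\rho'\bigl(b-\pi(\beta_i/\rho)\bigr),\qquad r(C)\le\rho'b.$$
By the choice of $u$ and $w$,
$$\kappa\,\pi(\beta_i/\rho)\ge\ln\frac{w\rho}{\beta_i}\ge L_i-3\ln L_i-5\ge\frac{L_i}{L_n}\,(L_n-3\ln L_n-5).$$
The last step holds because $(3\ln L+5)/L$ is decreasing for $L\ge1$. By (1), the DRCR of $C$ is at most
$$\rho'\left[1+\frac{2(L_n+1)-\Lambda\,(L_n-3\ln L_n-5)}{\kappa L_n}\right].$$
Under the hypothesis of (b), the bracket is less than $1$, and it does not depend on $\rho'$. Choosing $\rho'$ close enough to $\rho$ makes the DRCR of $C$ less than $\rho$. ∎
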